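# How Much Can Feedback Increase the Capacity of a Finite-State Channel without Intersymbol Interference?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the feedback capacity $C_{FB}$ and the nonfeedback capacity $C_{NF}$ of an indecomposable finite-state channel without intersymbol interference. One component of the state, assumed to be an irreducible aperiodic Markov chain by itself, is given to the decoder as side information. The other component takes $n$ values. We prove that
$$C_{FB}\le |\mathcal S|\,C_{NF}+K\,C_{NF}^{1/(2n-1)},$$
where $|\mathcal S|$ is the number of states. The constant $K$ depends only on $n$ and on the law of the side information, and not on the finite input and output alphabets. If the side information takes at least two values, the order $2n-1$ of the root is optimal when $n$ is a power of two, and within $2\log_2 n$ of optimal otherwise. Without side information, the coefficient $|\mathcal S|=n$ is optimal, and the optimal order lies between $n-\log_2 n$ and $2n-1$. In particular, $C_{FB}/C_{NF}$ is unbounded even over channels with a binary i.i.d. state.

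**Index Terms.** Feedback capacity, finite-state channel, side information, code-tree, delayed feedback, matrix products.

## I. Introduction

Feedback leaves the capacity of a memoryless channel unchanged [1]. On an additive Gaussian channel with memory it can help, but by the theorem of Pinsker and Ebert [2], [3],
$$C_{FB}\le 2\,C_{NF}. \tag{1}$$
A finite-state channel (FSC) without intersymbol interference (ISI) resembles the Gaussian channel in that its memory comes from a process that the input cannot influence. One may therefore hope for a version of (1) with a factor that depends on the number of states.

The following example rules this out. The state is a sign, and the input is a pair of signs $(G_i,B_i)$. With probability $1-\epsilon$, the channel forms $G_iS_{i-1}$, biases it by order $\epsilon$ toward $+1$, and multiplies it by a fresh fair sign to obtain $S_i$. It outputs only the fresh sign. With probability $\epsilon$, it outputs a flagged copy of $B_iG_iS_{i-1}$ and redraws the state. The states are i.i.d. whatever the input is. An encoder with feedback can cancel each fresh sign, so the biases add up and $C_{FB}$ is at least of order $\epsilon$. Without feedback the biases have random signs, and $C_{NF}\le\epsilon^2$. Section VII gives the details.

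Permuter, Weissman and Goldsmith [4] found the capacity of an indecomposable FSC without ISI for every time-invariant deterministic feedback. They allowed side information at the decoder, and they showed that feedback is useless on a strongly connected FSC whose state is known at both terminals. Their capacity formula is a limit, and it does not show how far apart two feedback functions can be. We ask how large the feedback gain can be when the side information leaves $n$ possibilities for the state.

The closest earlier result is qualitative: for stationary ergodic channels without ISI, $C_{NF}=0$ implies $C_{FB}=0$. See Permuter and Weissman [5, Theorem 9] and Shrader and Permuter [6, Theorem 6]. Channels whose state is known at the decoder were treated by Viswanathan [7]. Examples of feedback gain with input-dependent state transitions appear in [8] and, relative to i.i.d. inputs, in [9]. We know of no earlier power-law bound on $C_{FB}$ in terms of $C_{NF}$.

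We show that the replacement for (1) consists of a linear term and a root. Comparing a code-tree with codewords path by path costs a factor exponential in the block length $N$. Our main estimate reduces this factor to $N^{n-1/2}$, with no dependence on the alphabets or on the mixing time of the hidden component. A converse that works on all dyadic time scales then turns the estimate into a capacity bound.

Several tools are borrowed. Lemma 5 adapts to sums over trees the product bound of Colbrook and Stepaniants [11, Theorem 2.1 and Proposition 2.7], which was conjectured in [10]. Its proof uses their truncation of scales. Lemma 2 combines the dimension argument for equivalence of probabilistic automata [12] with a barycentric spanner [13]. The mixture in Section VI is a form of partition tree weighting [14].

Section II sets up the model and Section III lists the results. Section IV draws consequences from a small nonfeedback capacity, and Section V extends them to code-trees. Section VI proves the capacity bound, Section VII gives the examples, and Section VIII states what remains open.

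## II. Channel Models and Preliminaries

All alphabets are finite, and logarithms are natural unless a base is shown. The channel law is $P(y_i,s_i|x_i,s_{i-1})$, with state $s=(l,u)\in\mathcal S=\mathcal L\times\mathcal U$.

**Definition 1.** Let $\Lambda$ be an irreducible aperiodic transition matrix on $\mathcal L$. The class $\mathcal C(n,\Lambda)$ consists of the FSCs with $|\mathcal U|=n$ that satisfy the following conditions.

1. There is no ISI: $\sum_yP(y,s'|x,s)=P(s'|s)$ does not depend on $x$.
2. The state chain is indecomposable: $P(s_N|s_0)-P(s_N|s_0')\to0$ for all $s_0,s_0'$.
3. The first component is autonomous: $\sum_{u'}P(l',u'|l,u)=\Lambda(l'|l)$.

Taking $|\mathcal L|=1$ gives all indecomposable FSCs without ISI that have $n$ states. We write $\pi$ for the stationary law of the state.

As in [4, Section VIII], the decoder observes $(y_i,l_i)$, and the encoder receives $z_i=z(y_i,l_i)$ with unit delay. Codes must be reliable for every initial state. By [4, Sections VII and VIII], the capacity is
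$$C_z=\lim_{N\to\infty}\frac1N\max_{Q(x^N\|z^{N-1})}I(X^N\to\{Y^N,L^N\}), \tag{2}$$
and the limit does not depend on the initial law. We take $S_0\sim\pi$ throughout. A constant $z$ gives $C_{NF}$, in which case directed information is mutual information. The identity gives $C_{FB}$.

Put $O_i=(L_{i-1},Y_i,L_i)$. Then $O^N$ is the decoder's observation together with $L_0$, which changes mutual information by at most $\log|\mathcal L|$. We call $\{l\}\times\mathcal U$ the *fiber* $l$. For $o=(l,y,l')$, let $M_{x,o}$ be the $\mathcal S\times\mathcal S$ matrix with entries $P(y,s'|x,s)$ for $s$ in fiber $l$ and $s'$ in fiber $l'$, and zeros elsewhere. Let $\mu_{x,o}$ be its largest row sum. For every row vector $v$,
$$\|vM_{x,o}\|_1\le\mu_{x,o}\|v\|_1,\qquad \sum_o\mu_{x,o}\le|\mathcal S|,\qquad \sum_o\|vM_{x,o}\|_1\le\|v\|_1. \tag{3}$$

A *code-tree* is a sequence of maps $x_i=x_i(o^{i-1})$. Its output distribution is
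$$p(o^t)=\alpha(o^t)\mathbf 1,\qquad \alpha(o^t)=\pi M_{x_1,o_1}\cdots M_{x_t,o_t}.$$

We compare distributions by the triangular discrimination $\Delta(a,b)=\sum (a-b)^2/(a+b)$, with $0/0=0$. For any distribution $c$,
$$\Delta(a,b)\le\|a-b\|_1,\qquad \Delta(a,b)\le4D(a\|c)+4D(b\|c),\qquad a\{a>2b\}\le6\Delta(a,b). \tag{4}$$
The first and last inequalities hold termwise. The middle one follows from $\Delta\le2H^2$, $H^2\le D$ and the triangle inequality for $H=\|\sqrt a-\sqrt b\|_2$.

The letter $K$ denotes constants that depend only on $n$ and $\Lambda$. Its value may change from line to line.

## III. Main Results

Let $\theta(n,\Lambda)$ be the infimum of the numbers $\theta>0$ for which $C_{FB}/C_{NF}^{1/\theta}$ is bounded over the channels in $\mathcal C(n,\Lambda)$ with $0<C_{NF}\le1$. Let $\sigma(n)\le1+\log_2n$ be the number of ones in the binary expansion of $n$.

- **Upper bound (Theorem 8).** Every channel in $\mathcal C(n,\Lambda)$ satisfies
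$$C_{FB}\le|\mathcal S|\,C_{NF}+K\,C_{NF}^{1/(2n-1)}. \tag{5}$$
Since $C_{NF}\le C_z\le C_{FB}$, the same inequality relates the capacities of any two feedback functions.

- **With side information (Theorem 9).** If $|\mathcal L|\ge2$ and $n\ge2$, then
$$2(n-\sigma(n))+1\le\theta(n,\Lambda)\le2n-1.$$
Thus $\theta(n,\Lambda)=2n-1$ for every such $\Lambda$ when $n$ is a power of two.

- **Without side information (Theorems 9 and 10).** If $|\mathcal L|=1$ and $n\ge2$, then
$$n-\sigma(n)+1\le\theta(n,\Lambda)\le2n-1,$$
and the coefficient $|\mathcal S|$ in (5) cannot be reduced.

- **Delayed feedback (Theorem 9).** Both lower bounds on $\theta$ remain valid if $C_{NF}$ is replaced by the capacity with full feedback of delay two.

## IV. Properties of the Channel without Feedback

**Lemma 1.** *For i.i.d. inputs and $1\le i\le j$,*
$$I(X_i^j;O^j)\le(j-i+1)\,C_{NF}.$$

*Proof.* For $i\le k\le j$, let $c_k=I(X_k;O^j,X^{k-1})$. The left side is at most $\sum_kc_k$. The process $(X_t,O_t)$ is stationary and the inputs are independent, so
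$$I(X^N;O^N)=\sum_{t=1}^NI(X_t;O^N,X^{t-1})\ge(N-j+1)\,c_k.$$
Dividing by $N$ and using (2) gives $c_k\le C_{NF}$. ∎

Taking $i=j=1$ shows that the memoryless channel $x\mapsto\pi M_{x,\cdot}\mathbf 1$ has capacity at most $C_{NF}$. By [15, Theorem 4.5.1], its optimal output distribution $r^*$ satisfies
$$D(\pi M_{x,\cdot}\mathbf 1\,\|\,r^*)\le C_{NF}\qquad\text{for all }x. \tag{6}$$

We next construct a quadratic form that measures how visible a change in the state distribution is over a short block. Quadratic forms $f$ on $\mathbb R^{\mathcal S}$ make up a space of dimension $m=|\mathcal S|(|\mathcal S|+1)/2$. Fix an input $x_0$, and define linear maps on this space by
$$(\Phi_xf)(v)=\sum_o\frac{f(vM_{x,o})}{\mu_{x,o}},\qquad (\Psi_xf)(v)=\sum_o\frac{f\big(v(M_{x,o}-M_{x_0,o})\big)}{\mu_{x,o}+\mu_{x_0,o}}.$$
Both maps preserve nonnegativity. Let $v_l$ be the part of $v$ supported on fiber $l$, and put $q_0(v)=\sum_l(v_l\mathbf 1)^2$.

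**Lemma 2.** *There is a set $\mathcal X_0\ni x_0$ of at most $2m^2+1$ inputs with the following properties. Put*
$$\Phi=\sum_{x\in\mathcal X_0}\Phi_x,\qquad\Psi=\sum_{x\in\mathcal X_0}\Psi_x,\qquad q=\sum_{j=0}^{m-1}\Phi^jq_0.$$
*Then $q(v)=\sum_lq(v_l)$, and for every $x\in\mathcal X$,*
$$q_0\le q\le K\|\cdot\|_2^2,\qquad\Phi_xq\le Kq,\qquad\Psi_xq\le\Psi q. \tag{7}$$

*Proof.* The pairs $(\Phi_x,\Psi_x)$ span a space of dimension at most $2m^2$. Choose from them a basis of maximal volume, and let $\mathcal X_0$ consist of the corresponding inputs and $x_0$. By Cramer's rule, every pair is a combination of this basis with coefficients in $[-1,1]$. Hence $\Phi_xf\le\Phi f$ and $\Psi_xf\le\Psi f$ whenever $f\ge0$.

With respect to the norm $\max_{\|v\|_1\le1}|f(v)|$, the map $\Phi$ has norm at most $|\mathcal X_0||\mathcal S|$, by (3). This bounds $q$, and it also bounds the coefficients of the characteristic polynomial of $\Phi$. The Cayley–Hamilton theorem gives $\Phi^mq_0\le Kq$, and so $\Phi q\le Kq$.

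Finally, $vM_{x,o}$ depends on $v$ through only one fiber. This gives the decomposition of $q$. ∎

Our reference input is i.i.d. and uniform on $\mathcal X_0$. Define
$$\bar M_o=\frac1{|\mathcal X_0|}\sum_{x\in\mathcal X_0}M_{x,o},\qquad\bar\alpha(o^t)=\pi\bar M_{o_1}\cdots\bar M_{o_t},\qquad r(o^t)=\bar\alpha(o^t)\mathbf 1.$$
Let $\nu_{x,o}=\mu_{x,o}+\sum_{x'\in\mathcal X_0}\mu_{x',o}$, so that $\sum_o\nu_{x,o}\le K$. Where $r(o^t)>0$, put $\bar\beta=\bar\alpha/r$ and
$$\delta(o^t)^2=\max_{x\in\mathcal X}\sum_o\frac{q\big(\bar\beta(M_{x,o}-\bar M_o)\big)}{\nu_{x,o}}.$$
Elsewhere put $\delta=0$. This quantity measures the effect of one input chosen with feedback.

**Lemma 3.** *For every $t\ge0$, we have $\delta(o^t)\le K$ and*
$$\sum_{o^t}r(o^t)\,\delta(o^t)\le K\sqrt{C_{NF}}.$$

*Proof.* The first claim follows from (3) and (7). For the second, write $M_{x,o}-\bar M_o$ in terms of differences from $M_{x_0,o}$. Convexity and (7) give $\delta^2\le4(\Psi q)(\bar\beta)$. By the Cauchy–Schwarz inequality, it suffices to prove
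$$\sum_{o^t}\frac{(\Psi q)(\bar\alpha(o^t))}{r(o^t)}\le K\,C_{NF}. \tag{8}$$

For $\xi\in\mathcal X_0^{j+1}$, let $P_\xi$ be the law of $O^{t+j+1}$ when $t$ reference inputs are followed by $\xi$. The left side of (8) is the sum, over $0\le j<m$, $x\in\mathcal X_0$ and $w\in\mathcal X_0^j$, of
$$\begin{aligned}
\sum_{o^{t+j+1}}\frac{(P_{xw}-P_{x_0w})^2}{r(o^t)(\mu_{x,o_{t+1}}+\mu_{x_0,o_{t+1}})\prod_{i=1}^j\mu_{w_i,o_{t+1+i}}}
&\overset{(a)}{\le}\Delta(P_{xw},P_{x_0w})\\
&\overset{(b)}{\le}4D(P_{xw}\|r)+4D(P_{x_0w}\|r)\\
&\overset{(c)}{\le}K\,C_{NF}.
\end{aligned}$$
In (a), the denominator is at least $P_{xw}+P_{x_0w}$ by (3). Step (b) is (4). For (c), the average of $D(P_\xi\|r)$ over the at most $K$ words $\xi$ equals $I(X_{t+1}^{t+j+1};O^{t+j+1})$, and Lemma 1 applies. ∎

## V. The Output Distribution of a Code-Tree

In this section $n\ge2$.

### A. A seminorm adapted to the channel

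Let $\Pi$ be the orthogonal projection onto the vectors that are constant on each fiber. Define
$$\gamma^2=\max\{q(h):\Pi h=0,\ \|h\|_2=1\},\qquad\|v\|_*^2=\gamma^2\|\Pi v\|_2^2+q(v-\Pi v).$$
Since $q$ decomposes over fibers, the maximum is attained on a single fiber $l^*$. On that fiber, the two largest eigenvalues of $\|\cdot\|_*^2$ both equal $\gamma^2$.

**Lemma 4.** *For all $v$ and $x$,*
$$\|v\|_*\le\gamma\|v\|_1,\qquad\|v\|_*\le K\sqrt{q(v)},\qquad\gamma|v\mathbf 1|\le K\|v\|_*, \tag{9}$$
$$\sum_o\|vM_{x,o}\|_*\le K\|v\|_*. \tag{10}$$

*Proof.* The first and third inequalities of (9) follow from the definition. The second follows from $\gamma\le K$, from $\|\Pi v\|_2^2=q_0(v)/n\le q(v)$, and from $\sqrt{q(v-\Pi v)}\le\sqrt{q(v)}+K\|\Pi v\|_2$.

For (10), put $h=v-\Pi v$. By (3), (9) and Cauchy–Schwarz,
$$\sum_o\|vM_{x,o}\|_*\le\gamma\|\Pi v\|_1+K\sqrt{|\mathcal S|\,(\Phi_xq)(h)}.$$
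Now apply (7). ∎

### B. Growth along a tree

Iterating (10) gives only an exponential bound. The next lemma shows that, together with contraction in $\ell_1$, it implies a polynomial one. An *antichain* is a set of nodes none of which is an ancestor of another.

**Lemma 5.** *Let $\|\cdot\|_*^2$ be a quadratic form on $\mathbb R^d$ with eigenvalues $\lambda_1^2\ge\dots\ge\lambda_d^2\ge0$. Let each edge $e$ of a finite rooted tree of depth at most $N$, where $N\ge1$, carry a $d\times d$ matrix $A_e$. Suppose that the edges leaving each node satisfy, for all $v$,*
$$\sum_e\|vA_e\|_1\le\|v\|_1,\qquad\sum_e\|vA_e\|_*\le B\|v\|_*.$$
*Let $A_w$ be the product along the path from the root to $w$. Then every antichain $\mathcal W$ satisfies*
$$\sum_{w\in\mathcal W}\|vA_w\|_*\le K_{d,B}\,N^{d-1}\|v\|_*,$$
*where $K_{d,B}$ depends only on $d$ and $B$. If $\lambda_1=\lambda_2$, then $N^{d-1}$ may be replaced by $N^{d-2}$.*

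The proof is in Appendix A. Applying the lemma between successive visits to $l^*$ gives the following bound, proved in Appendix B.

**Lemma 6.** *For every code-tree, every $v$ and every $t\ge0$,*
$$\sum_{o^t}\|vM_{x_1,o_1}\cdots M_{x_t,o_t}\|_*\le K(t+1)^{n-2}\|v\|_*.$$

### C. Distance from the reference distribution

**Theorem 7.** *For a channel in $\mathcal C(n,\Lambda)$ with $n\ge2$, the output distribution $p$ of every code-tree of depth $N$ satisfies*
$$\Delta(p,r)\le K\,N^{n-1/2}\sqrt{C_{NF}}.$$

*Proof.* For $t\le N$,
$$\alpha(o^t)-\bar\alpha(o^t)=\sum_{i=1}^t\bar\alpha(o^{i-1})(M_{x_i,o_i}-\bar M_{o_i})M_{x_{i+1},o_{i+1}}\cdots M_{x_t,o_t}.$$
For fixed $o^i$, the later inputs form a code-tree, so Lemma 6 applies to the sum over $o_{i+1}^t$. By (9) and Cauchy–Schwarz,
$$\sum_{o_i}\|\bar\alpha(o^{i-1})(M_{x_i,o_i}-\bar M_{o_i})\|_*\le K\,r(o^{i-1})\,\delta(o^{i-1}).$$
Lemma 3 then gives
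$$\sum_{o^t}\|\alpha(o^t)-\bar\alpha(o^t)\|_*\le K\,N^{n-1}\sqrt{C_{NF}}. \tag{11}$$
If $\gamma\ge N^{-1/2}$, the theorem follows from (11), (4) and the last inequality of (9).

Suppose now that $\gamma<N^{-1/2}$. We bound the growth of $\Delta$ one step at a time. Let $\Delta_t$ be the discrimination between the two laws of $O^t$. At a history $o^t$ with $p,r>0$, let $a$ and $b$ be the corresponding conditional laws of $O_{t+1}$. We claim that
$$\Delta_{t+1}\le\Delta_t+4\sum_{o^t}\min(p,r)\,\Delta(a,b). \tag{12}$$
Indeed, $\Delta_t=2-4\sum pr/(p+r)$, and with $\zeta=p/(p+r)$,
$$\frac{pr}{p+r}-\sum_o\frac{pa\cdot rb}{pa+rb}=\frac{pr}{p+r}\sum_o\frac{\zeta(1-\zeta)(a-b)^2}{\zeta a+(1-\zeta)b}\le\min(p,r)\,\Delta(a,b).$$

Fix such a history with $t\ge1$, and let $x$ be the next input of the code-tree. The probability vectors $\beta=\alpha/p$ and $\bar\beta$ lie on the same fiber $l$. Their difference $h=\beta-\bar\beta$ therefore has $\Pi h=0$ and $\|h\|_*\le2\gamma$. Only outputs $o$ that begin with $l$ can occur, and
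$$a(o)-b(o)=hM_{x,o}\mathbf 1+\bar\beta(M_{x,o}-\bar M_o)\mathbf 1.$$
By (7),
$$\eta:=\Big(\sum_o\frac{(a-b)^2}{\nu_{x,o}}\Big)^{1/2}\le K\|h\|_*+\delta. \tag{13}$$

To pass from $\eta$ to $\Delta(a,b)$, let $k=|\mathcal X_0|$. Call an output beginning with $l$ *light* if
$$a(o)+b(o)<\frac{\nu_{x,o}}{2k(k+1)}.$$
For a light $o$, let $x'\in\mathcal X_0\cup\{x\}$ maximize $\mu_{x',o}$. Then $\nu_{x,o}\le(k+1)\mu_{x',o}$, and $\beta'M_{x',o}\mathbf 1<\mu_{x',o}/2$ for one of $\beta'\in\{\beta,\bar\beta\}$. Let $s$ be a state in fiber $l$ that attains $\mu_{x',o}$, and let $e_s$ be its unit vector. Then
$$\mu_{x',o}\le\frac{4\big((e_s-\beta')M_{x',o}\mathbf 1\big)^2}{\mu_{x',o}}.$$
There are at most $K$ triples $(x',\beta',s)$, and each has $\Pi(e_s-\beta')=0$. Consequently,
$$\sum_{o\text{ light}}\nu_{x,o}\le K\sum_{x',\beta',s}(\Phi_{x'}q_0)(e_s-\beta')\le K\gamma^2.$$
The light outputs contribute at most $\sum_{\text{light}}|a-b|\le K\gamma\eta$ to $\Delta(a,b)$, and the others contribute at most $K\eta^2$. Using (13), $\|h\|_*\le2\gamma$ and $\gamma,\delta\le K$, we obtain
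$$\Delta(a,b)\le K(\gamma\|h\|_*+\delta). \tag{14}$$

Finally, $ph=(\alpha-\bar\alpha)-(p-r)\bar\beta$, so (9) gives $p\|h\|_*\le K\|\alpha-\bar\alpha\|_*$. Combining (11), (12), (14) and Lemma 3 yields
$$\Delta_{t+1}-\Delta_t\le K(\gamma N^{n-1}+1)\sqrt{C_{NF}}.$$
For the first step, (4) and Cauchy–Schwarz give $\Delta_1\le K\delta(o^0)\le K\sqrt{C_{NF}}$. Summing over $t<N$ proves the theorem, since $\gamma<N^{-1/2}$ and $n\ge2$. ∎

## VI. Upper Bound on the Feedback Capacity

Closeness of output distributions at one block length does not suffice for (5), because a rare event can carry much information. We therefore use Theorem 7 at all shorter dyadic lengths as well.

**Theorem 8.** *Every channel in $\mathcal C(n,\Lambda)$ satisfies*
$$C_{FB}\le|\mathcal S|\,C_{NF}+K\,C_{NF}^{1/(2n-1)},$$
*where $K$ depends only on $n$ and $\Lambda$.*

*Proof.* Suppose first that $n=1$. Let $c_l$ be the capacity of the memoryless channel $x\mapsto P(y,l'|x,l)$. The state is part of the output, so (2) gives $C_{FB}\le\sum_l\pi(l)c_l$. Lemma 1 with $i=j=1$ gives $\pi(l)c_l\le C_{NF}$ for each $l$, and the claim follows.

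Now let $n\ge2$. If $0<C_{NF}\le1$, let $N$ be the largest power of two with $N^{2n-1}C_{NF}\le1$. If $C_{NF}>1$, let $N=1$. In both cases $1/N\le2C_{NF}^{1/(2n-1)}$. If $C_{NF}=0$, let $N$ be an arbitrary power of two. It suffices to show that
$$C_{FB}\le|\mathcal S|\,C_{NF}+K/N. \tag{15}$$
By Theorem 7, or by $\Delta\le2$ when $N=1$, every code-tree of depth $t\le N$ has
$$\Delta(p,r)\le K(t/N)^{3/2}. \tag{16}$$

*Bad intervals.* Take a feedback code, padded to length $kN$, and fix the message. By *intervals* we mean the $k$ consecutive blocks of length $N$ and everything obtained from them by repeated halving. For an interval $J$, put
$$A_J=\prod_{i\in J}M_{X_i,O_i},\qquad p_J=\pi A_J\mathbf 1,\qquad\hat p_J=\max_s\,(A_J\mathbf 1)(s).$$

Condition on the earlier outputs and on the state $s$ just before $J$. The inputs in $J$ then follow a code-tree, and the conditional probability of $O_J$ is $(A_J\mathbf 1)(s)\le p_J/\pi(s)$. Because there is no ISI, this state has law $\pi$ even under feedback. Hence every function $g\ge0$ satisfies
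$$\mathbf E\,g(X_J,O_J)\le|\mathcal S|\max_{\text{code-trees}}\ \sum_{o_J}p(o_J)\,g(x_J,o_J). \tag{17}$$
Call $J$ *bad* if $p_J>2r(O_J)$, and *good* otherwise. From (4), (16) and (17),
$$\Pr\{J\text{ bad}\}\le K(|J|/N)^{3/2},\qquad\mathbf E[\hat p_J/p_J]\le|\mathcal S|^2. \tag{18}$$

*An auxiliary output distribution.* Start with the $k$ blocks, and keep halving every bad interval of length at least two. This produces a forest $\mathcal F$ whose nodes are labelled good or bad. Its leaves are good intervals and bad singletons.

Independent fair labels would produce a given labelled forest $F$ with probability $2^{-|F|}$, where $|F|$ is its number of nodes. Therefore
$$R(o^{kN})=\sum_F2^{-|F|}\prod_{J\text{ good leaf}}r(o_J)\prod_{\{i\}\text{ bad leaf}}r^*(o_i)$$
is a probability distribution that does not depend on the message. Keep only the term $F=\mathcal F$, and use $p(O^{kN})\le\prod_{\text{leaves}}\hat p_J$. This gives
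$$\log\frac{p(O^{kN})}{R(O^{kN})}\le\sum_{J\in\mathcal F}\log\frac{4\hat p_J}{p_J}+\sum_{i:\,\{i\}\text{ bad}}\log^+\frac{p_{\{i\}}}{r^*(O_i)}. \tag{19}$$

*The two sums.* By (18), each nonnegative variable $\log(4\hat p_J/p_J)$ has fourth moment at most $K$. A node of $\mathcal F$ is either a block or the child of a bad interval, so $\Pr\{J\in\mathcal F\}\le K(|J|/N)^{3/2}$. By Hölder's inequality, the first sum in (19) has mean at most
$$K\sum_{t=1,2,4,\dots,N}\frac{kN}{t}\Big(\frac tN\Big)^{9/8}\le Kk.$$

For the second sum, note that $p\log(p/r^*)-p+r^*\ge0$ termwise. Thus any set $E$ of single outputs satisfies
$$\sum_Ep\log^+(p/r^*)\le D(p\|r^*)+p(E).$$
By (4), (6), (16) and (17), each time $i$ contributes at most $|\mathcal S|C_{NF}+KN^{-3/2}$ in expectation.

Averaging over the message $W$, we obtain
$$I(W;O^{kN})\le\mathbf E\log\frac{p(O^{kN})}{R(O^{kN})}\le kN|\mathcal S|\,C_{NF}+Kk.$$
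Fano's inequality now gives (15). ∎

## VII. Channels with a Large Feedback Gain

Let $C_{D}$ be the capacity when $X_i$ may depend on the message and on $(Y^{i-2},L^{i-2})$. Clearly $C_{NF}\le C_D$.

**Theorem 9.** *Let $n\ge2$, let $\Lambda$ be irreducible and aperiodic, and put $k=n-\sigma(n)$. There are channels in $\mathcal C(n,\Lambda)$, on fixed alphabets and indexed by $0<\epsilon\le1/2$, for which $C_{FB}\ge\epsilon/K$ and*
$$C_D\le\begin{cases}K\epsilon^{2k+1},&|\mathcal L|\ge2,\\ \epsilon^{k+1},&|\mathcal L|=1.\end{cases}$$

The proof occupies the next three subsections.

### A. The channel

Write $n$ as a sum of distinct powers $2^{m_a}$. Let $\mathcal U$ be the disjoint union of the cubes $\{\pm1\}^{m_a}$. The group $\mathcal G=\prod_a\{\pm1\}^{m_a}$ acts on each cube by multiplication by the corresponding factor.

Put $\phi_0=1$. Let $\phi_1,\dots,\phi_k$ be the nonempty products of coordinates on the individual cubes, each extended by zero to $\mathcal U$. These $k+1$ functions are orthogonal. They satisfy $\phi_j(gu)=\chi_j(g)\phi_j(u)$ for distinct characters $\chi_0=1,\chi_1,\dots,\chi_k$ of $\mathcal G$.

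With $\kappa=n^{-2}$, define the transition matrix
$$T(u'|u)=(1-\epsilon)\,1\{u'=u\}+\epsilon\Big(\frac1n+\kappa\sum_{j=1}^k\frac{\phi_{j-1}(u)\phi_j(u')}{\|\phi_j\|_2^2}\Big).$$
For $j\ge1$, orthogonality gives
$$\sum_{u'}T(u'|u)\phi_j(u')=(1-\epsilon)\phi_j(u)+\epsilon\kappa\,\phi_{j-1}(u). \tag{20}$$

The input is $X_i=(\hat L_i,G_i,B_i)\in\mathcal L\times\mathcal G\times\{\pm1\}$, where $\hat L_i$ is a guess of $L_{i-1}$. The output alphabet is the disjoint union of $\{\pm1\}$ and $\mathcal G$. The chain $L$ moves according to $\Lambda$ with its own randomness. Put $V_i=G_iU_{i-1}$.

- With probability $\epsilon$, a *read* occurs. The output is a sign with mean $B_i\phi_k(V_i)$, and $U_i$ is drawn uniformly and independently.
- Otherwise, the channel draws $V_i'\sim T(\cdot|V_i)$ and an independent uniform $\Gamma_i\in\mathcal G$, and sets $U_i=\Gamma_iV_i'$. If the guess is correct, the output is $\Gamma_i$. If not, the output is an independent uniform element of $\mathcal G$.

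The new state $U_i$ is uniform on its cube, and the law of that cube depends only on the cube of $U_{i-1}$. Hence there is no ISI. All transitions of $U$ have positive probability, so the channel belongs to $\mathcal C(n,\Lambda)$. When $n$ is a power of two, $U$ is i.i.d. The example of Section I is the case $n=2$, $|\mathcal L|=1$.

### B. Feedback with unit delay

For $i\ge2$, let $\hat L_i=L_{i-1}$. Let $G_i=Y_{i-1}$ if $Y_{i-1}\in\mathcal G$, and let $G_i$ be the identity otherwise. Take the $B_i$ to be independent fair signs.

For $i\ge2$, the variable $V_{i+1}$ is uniform after a read and equals $V_i'$ otherwise. By (20), the means $c_j(i)=\mathbf E\phi_j(V_i)$ satisfy $c_0=1$ and
$$c_j(i+1)=(1-\epsilon)\big[(1-\epsilon)c_j(i)+\epsilon\kappa\,c_{j-1}(i)\big].$$
It follows that
$$\lim_{i\to\infty}c_k(i)=\Big(\frac{(1-\epsilon)\kappa}{2-\epsilon}\Big)^k\ge(\kappa/3)^k.$$
Moreover,
$$I(X^N\to\{Y^N,L^N\})\overset{(a)}{\ge}I(B^N;Y^N,L^N)\overset{(b)}{\ge}\sum_iI(B_i;Y_i)\overset{(c)}{\ge}\frac\epsilon2\sum_ic_k(i)^2.$$
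Step (a) is Massey's bound [16], with $B^N$ in the role of the message. Step (b) uses the independence of the $B_i$. For (c), given a read, $B_i$ passes through a binary symmetric channel with correlation $c_k(i)$, and Pinsker's inequality applies. By (2), $C_{FB}\ge\epsilon/K$.

### C. Feedback with delay two

Fix a code with message $W$. Let $\mathcal H_i=(W,Y^i,L_0^i)$ and $f_j(i)=\mathbf E[\phi_j(U_i)|\mathcal H_i]$.

Given $\mathcal H_{i-1}$, the output is uniform on $\mathcal G$ with probability $1-\epsilon$. Otherwise it is a sign with mean $\pm f_k(i-1)$. The divergence of this law from the corresponding law with a fair sign is at most $\epsilon f_k(i-1)^2$. Since $L$ evolves independently,
$$I(W;Y^N,L_0^N)\le\epsilon\sum_{i=0}^{N-1}\mathbf Ef_k(i)^2. \tag{21}$$

For $j\ge1$, we have $f_j(i)=0$ at time zero, after a read, and after a wrong guess. At every other time, $Y_i=\Gamma_i$ is independent of $(V_i',\mathcal H_{i-1})$, and (20) gives
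$$f_j(i)=\chi_j(Y_i)\big[(1-\epsilon)\chi_j(G_i)f_j(i-1)+\epsilon\kappa\,\chi_{j-1}(G_i)f_{j-1}(i-1)\big]. \tag{22}$$

*The case $|\mathcal L|\ge2$.* Let $\tau_i$ be the length of the run of correct guesses that ends at time $i$. Induction in (22) gives
$$|f_j(i)|\le\binom{\tau_i}{j}\epsilon^j.$$
Choose $d$ such that $\Lambda^d$ has positive entries. Its largest entry $\rho$ is then less than one. Each value of $L$ after time zero is guessed from information that precedes it. By backward induction, the conditional probability of $d$ consecutive correct guesses is at most the largest probability of a $d$-step path, which is at most $\rho$. Thus $\tau_i$ has a geometric tail, uniformly in $i$ and in the code, and $\mathbf Ef_k(i)^2\le K\epsilon^{2k}$.

*The case $|\mathcal L|=1$.* Square (22). For $i=1$ the cross term vanishes. For $i\ge2$, the input $G_i$ is determined by $\mathcal H_{i-2}$. Given $\mathcal H_{i-2}$, the product $f_j(i-1)f_{j-1}(i-1)$ is zero after a read, and otherwise is a fixed multiple of $(\chi_j\chi_{j-1})(Y_{i-1})$. The characters are distinct, so the cross term has mean zero. Therefore
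$$\mathbf Ef_j(i)^2\le(1-\epsilon)\,\mathbf Ef_j(i-1)^2+\epsilon^2\,\mathbf Ef_{j-1}(i-1)^2,$$
and induction gives $\mathbf Ef_j(i)^2\le\epsilon^j$.

In both cases, (21) and Fano's inequality complete the proof of Theorem 9. ∎

### D. The linear term and the role of ISI

**Theorem 10.** *For $|\mathcal L|=1$ and $n\ge2$, the coefficient $|\mathcal S|$ in (5) cannot be replaced by a smaller number, whatever the value of $K$.*

*Proof.* Let the state be i.i.d. and uniform. The input is a pair $(s,a)$ with $a\in\{1,\dots,A\}$. The output consists of $S_i$, together with $a$ if $s=S_{i-1}$ and an erasure otherwise. With feedback the encoder knows $S_{i-1}$, so $C_{FB}\ge\log A$. Without feedback, bounding the output entropy gives $C_{NF}\le\frac1n\log A+\log(2n)$. Let $A\to\infty$. ∎

*Remark.* No bound of the form (5) holds with ISI. Take states $\{0,1,*\}$, shown in the output, and two input bits $(a,b)$. If $a$ equals the state, the channel delivers $b$ and moves to a fair bit. A mismatch in state $0$ or $1$ delivers nothing and leads to $*$. State $*$ delivers nothing and is left, for a fair bit, with probability $\epsilon$. With feedback, the rate $\log2$ is achievable. Without feedback, $\Pr\{S_i\ne*\}\le\frac12\Pr\{S_{i-1}\ne*\}+\epsilon$ for $i\ge2$, so $C_{NF}\le2\epsilon\log4$.

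## VIII. Conclusion and Future Work

For the channels in $\mathcal C(n,\Lambda)$, feedback multiplies a large capacity by at most about $|\mathcal S|$, and raises a small capacity to at most a constant times its $(2n-1)$th root. With nontrivial side information and $n$ a power of two, this root is attained, and one more unit of delay can remove the whole gain in the exponent.

We have not determined the exact order of the root in two cases. With side information and $n$ not a power of two, our bounds differ by $2\sigma(n)-2$. Without side information they differ by a factor of about two, and even for two states we know only that the order lies in $[2,3]$.

## References

[1] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inf. Theory*, vol. 2, 1956.

[2] P. M. Ebert, "The capacity of the Gaussian channel with feedback," *Bell Syst. Tech. J.*, vol. 49, 1970.

[3] T. M. Cover and S. Pombra, "Gaussian feedback capacity," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

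[4] H. Permuter, T. Weissman and A. Goldsmith, "Finite state channels with time-invariant deterministic feedback," arXiv:cs/0608070, 2006.

[5] H. Permuter and T. Weissman, "Capacity region of the finite-state multiple access channel with and without feedback," arXiv:0708.0271.

[6] B. Shrader and H. Permuter, "Feedback capacity of the compound channel," arXiv:0711.0705.

[7] H. Viswanathan, "Capacity of Markov channels with receiver CSI and delayed feedback," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[8] H. Permuter, H. Asnani and T. Weissman, "Capacity of a POST channel with and without feedback," arXiv:1309.5440.

[9] P. J. Thomas and A. W. Eckford, "Capacity of a simple intercellular signal transduction channel," arXiv:1411.1650.

[10] J. Epperlein and F. Wirth, "The joint spectral radius is pointwise Hölder continuous," arXiv:2311.18633.

[11] M. J. Colbrook and G. Stepaniants, "Numerical linear algebra, explained: Twenty problem resolutions," arXiv:2611.40370.

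[12] A. Paz, *Introduction to Probabilistic Automata*. Academic Press, 1971.

[13] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, 2008.

[14] J. Veness, M. White, M. Bowling and A. György, "Partition tree weighting," *Proc. Data Compression Conf.*, 2013.

[15] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[16] J. Massey, "Causality, feedback and directed information," *Proc. ISITA*, 1990.

## Appendix A: Proof of Lemma 5

Constants in this proof depend only on $d$ and $B$. We may assume $\lambda_d>0$. Otherwise add $\eta^2\|v\|_2^2$ to the form, which replaces $B$ by $B+\sqrt d$ and preserves equalities between eigenvalues, and let $\eta\to0$ at the end.

Write vectors and matrices in an orthonormal eigenbasis, while $\|\cdot\|_1$ keeps its original meaning. Applying the second hypothesis to the $i$th basis vector gives, at every node,
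$$\sum_e|A_e(i,j)|\le B\lambda_i/\lambda_j.$$

For a number $T\ge1$ chosen below, define
$$\omega_1=1,\qquad\frac{\omega_{j+1}}{\omega_j}=\min\Big(1,\frac{T\lambda_{j+1}}{\lambda_j}\Big),\qquad\|v\|_\omega^2=\sum_j\omega_j^2v_j^2.$$
The numbers $\rho_j=\omega_j/\lambda_j$ satisfy $\rho_{j+1}/\rho_j=\min(\lambda_j/\lambda_{j+1},T)\in[1,T]$. Hence
$$\rho_1\|v\|_*\le\|v\|_\omega\le\rho_d\|v\|_*,\qquad\rho_d/\rho_1\le T^{d-1}, \tag{23}$$
and $\rho_d/\rho_1\le T^{d-2}$ if $\lambda_1=\lambda_2$.

Split $A_e=F_e+E_e$, where $E_e$ keeps the entries $(i,j)$ with $\omega_j>\omega_i$. For such an entry, $\rho_i\ge T\rho_j$, and so
$$\sum_e|E_e(i,j)|\le\frac{\omega_j}{\omega_i}\sum_e|E_e(i,j)|\le\frac BT.$$
There is thus a constant $K_1\ge1$ such that, for both $\|\cdot\|_1$ and $\|\cdot\|_\omega$,
$$\sum_e\|vE_e\|\le\frac{K_1}T\|v\|. \tag{24}$$

In particular, $\sum_e\|vF_e\|_1\le(1+K_1/T)\|v\|_1$. If $T\ge K_1N$, then $\sum_w\|vF_w\|_1\le3\|v\|_1$ over every antichain of every subtree. This bounds $\sum_w|F_w(i,j)|$ by a constant. The products $F_w$ also vanish at all entries with $\omega_j>\omega_i$. Therefore
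$$\sum_w\|vF_w\|_\omega\le K_2\|v\|_\omega, \tag{25}$$
with a constant $K_2\ge1$ that does not depend on $T$.

Expand $A_w$ according to the set of depths at which a factor $E_e$ is used. For a fixed set of $k$ depths, apply (25) and (24) alternately, starting from the deepest level. The sum over $\mathcal W$ is at most $K_2^{k+1}(K_1/T)^k\|v\|_\omega$. Summing over all sets of depths gives
$$\sum_{w\in\mathcal W}\|vA_w\|_\omega\le K_2\Big(1+\frac{K_1K_2}T\Big)^N\|v\|_\omega.$$
Choose $T=K_1K_2N$ and apply (23). ∎

## Appendix B: Proof of Lemma 6

A product of the matrices $M_{x_i,o_i}$ vanishes unless $o_i=(l_{i-1},y_i,l_i)$ for a path $l_0^j$ whose transitions have positive probability. Fix such a path. The code-tree becomes a tree indexed by $y^j$, with edge matrices
$$M_{x_i,(l_{i-1},y_i,l_i)}/\Lambda(l_i|l_{i-1}).$$
These satisfy the first hypothesis of Lemma 5 by Definition 1, and the second by (10). Applying that lemma in dimension $|\mathcal S|$ gives
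$$\sum_{y^j}\|vM_{x_1,o_1}\cdots M_{x_j,o_j}\|_*\le K(j+1)^{|\mathcal S|}\prod_{i=1}^j\Lambda(l_i|l_{i-1})\;\|v\|_*.$$
The probability that $L_1,\dots,L_{j-1}$ avoid $l^*$ decays geometrically in $j$. Hence there are numbers $b_j$, depending only on $n$ and $\Lambda$, with $\sum_jb_j\le K$ and
$$\sum_{o^j:\ l_1,\dots,l_{j-1}\ne l^*}\|vM_{x_1,o_1}\cdots M_{x_j,o_j}\|_*\le b_j\|v\|_* \tag{26}$$
for every code-tree.

Now cut each $o^t$ at the times $i\ge1$ with $l_i=l^*$. Sequences with no cut are covered by (26). Every other sequence consists of an initial piece, at most $t$ complete excursions from $l^*$ to $l^*$, and a final piece of some length $j\ge0$. Fix $j$. By (26), summing over the final piece costs a factor $b_j$.

For each initial piece, form the tree whose edges are the subsequent complete excursions that end by time $t$. The edge matrices act on fiber $l^*$, which has dimension $n$. The excursions leaving a node form a prefix-free set, so (3) gives the first hypothesis of Lemma 5. Summing (26) over the lengths gives the second. The nodes that end at time $t-j$ form an antichain, and $\lambda_1=\lambda_2$ on this fiber. Summing over the complete excursions therefore costs a factor $K(t+1)^{n-2}$.

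Summing over the initial piece costs another factor $K$, again by (26). Summing over $j$ completes the proof. ∎
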